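# Attracting Cycles and Convergence Time of Asynchronous Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract —** Networks of $n$ binary neurons without self-connections are considered. One neuron at a time is updated, in arbitrary order, by an algebraic threshold function of degree $d-1$ with unrestricted real weights. A cycle of states is attracting if every other edge of the hypercube that touches it is directed into it. Let $G=2^n\min(1,d/\sqrt n)$. For asymmetric networks and all $2\le d\le n$, it is proven that the largest possible number of attracting cycles of length at least $\ell$ lies between $\lfloor cG/\ell\rfloor$ and $32G/\ell$, where $c>0$ is an absolute constant. In particular, the longest attracting cycle possible with linear threshold neurons has length $\Theta(2^n/\sqrt n)$. For symmetric linear (Hopfield) networks, the worst-case number of flips needed to reach a stable state, under the most favorable order of updates, is shown to lie between $2^n/n^{O(1)}$ and $O(2^n/\sqrt n)$.

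## I. Introduction

This paper asks how much of its state space an asynchronous neural network can use for motion that does not depend on the order of the updates. Section II states the two main theorems and proves their upper bounds. Section III shows how a few neurons can run a program that operates the others. Section IV constructs attracting cycles, and Section V constructs slowly converging Hopfield networks.

Baldi [1] viewed the Hopfield model [9] and its extensions of higher degree as orientations of the hypercube. His last section takes up the storage of cycles and observes that, under random updating, a cycle is of little use unless it is an attractor. His method solves one linear equation for each prescribed edge, so for fixed degree it yields cycles of polynomial number and length. We show that the total length available is $2^n\min(1,d/\sqrt n)$, up to absolute constants. It can be spent on one cycle or divided among shorter ones.

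Two neighboring problems have known answers. With synchronous updates, a linear threshold network can cycle through all $2^n$ states [2], [13]. Kumar *et al.* [11] store superpolynomially many long, noise-tolerant cycles in that model, and leave the asynchronous case open. With asynchronous updates and arbitrary Boolean neurons, attracting cycles are the closed snake-in-the-box codes of Kautz [10], whose maximal length is $\Theta(2^n)$ [4]. Our result shows that degree of order $\sqrt n$ is necessary and sufficient to reach that length. For asynchronous linear neurons, general simulations such as [16] spend several neurons on each bit, and so lose a constant factor in the exponent.

A symmetric network has no cycles, and the corresponding question is how long it can be made to run. Exponential lower bounds are known for steepest descent [6] and for every order of updates [12], [17], [18]. The published bounds known to us have a base well below 2. For example, Michel and Scott [12] obtain $\Omega(3^{n/8})$ on graphs of maximum degree four. We determine the worst case for unrestricted connections to within a polynomial factor: local improvement can be essentially as slow as exhaustive search. The order of our upper bound is that of Spink's bound $\binom n{\lfloor n/2\rfloor}$ on the number of stable states [19].

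Several ingredients are borrowed. The upper bounds combine a second-moment argument from [3], [7] with the recent sensitivity theorem of [14]. Constant-weight words and completion signals are standard in asynchronous circuit design [20]. Powering a computation in a symmetric network by a counter is due to Orponen [15]. The power sums of Section V are familiar from constant-weight codes [5].

Our constants are poor and our weights have exponential range. Attraction is meant in the sense of [1], and tolerance of many simultaneous errors is not claimed.

## II. Forced Trajectories

A *network of degree $d$* has states $x\in\{0,1\}^n$. Neuron $i$ has an *input* $P_i$, a nonvanishing polynomial of degree at most $d-1$ in the other $n-1$ variables. When updated, the neuron takes the value 1 if $P_i>0$ and 0 otherwise. It is *unstable* if this would change it. These rules orient every edge of the hypercube.

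The network is *symmetric* if $P_i=E|_{x_i=0}-E|_{x_i=1}$ for an energy $E$ of degree at most $d$. A *Hopfield network* is a symmetric network of degree 2.

A directed path is *forced* if all its vertices, except possibly the last, have outdegree one. Every order of updates follows such a path. An *attracting cycle* is a directed cycle all of whose vertices have outdegree one.

Let $A_n^d(\ell)$ be the largest number of attracting cycles of length at least $\ell$ in a network of degree $d$. Let $T_n^d$ be the maximum, over symmetric networks of degree $d$ and starting states, of the length of a shortest directed path to a stable state.

**Theorem 1:** There is an absolute constant $c>0$ such that, for $2\le d\le n$ and $\ell\ge1$,
$$\left\lfloor \frac{cG}{\ell}\right\rfloor\le A_n^d(\ell)\le\frac{32G}{\ell},\qquad G=2^n\min\left(1,\frac d{\sqrt n}\right).$$

**Theorem 2:** There is an absolute constant $C$ such that, for $2\le d\le n$,
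$$\frac{2^n}{n^C}\le T_n^2\le T_n^d\le\frac{34\,d\,2^n}{\sqrt n}.$$
The lower bound is witnessed by a forced path.

We treat the upper bounds first. The *average sensitivity* $\operatorname{as}(f)$ of a Boolean function is the mean number of neighbors of a vertex at which $f$ takes the other value.

**Proposition 1 ([14]):** If $f$ is the sign of a nonvanishing polynomial of degree at most $e$ on the $n$-cube, then $\operatorname{as}(f)\le8e\sqrt n$.

Since [14] is a preprint, the Appendix contains a proof.

**Proposition 2:** A network of degree $d$ has at most $32d\,2^n/\sqrt n$ states of outdegree at most $n/4$.

*Proof:* Use $\pm1$ coordinates and put $f_i=\operatorname{sgn}P_i$. Then $S=\sum_ix_if_i$ equals $n$ minus twice the outdegree. Write $\partial_jf=(f|_{x_j=1}-f|_{x_j=-1})/2$. Since $f_i$ does not depend on $x_i$, for $i\ne j$ we have
$$\mathbb E[x_ix_jf_if_j]=\mathbb E[\partial_jf_i\,\partial_if_j]\le\tfrac12\mathbb E[(\partial_jf_i)^2+(\partial_if_j)^2].$$
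Hence $\mathbb ES^2\le n+\sum_i\operatorname{as}(f_i)\le8dn^{3/2}$, and $\Pr(S\ge n/2)\le32d/\sqrt n$. ∎

Distinct attracting cycles are disjoint, so the upper bound of Theorem 1 follows. (It is trivial for $n<4$.)

For Theorem 2, let $v_j$, $j\ge1$, have the least energy among states at directed distance at least $j$ from the stable states. Every out-neighbor of $v_j$ has lower energy, and therefore distance exactly $j-1$. The $v_j$ thus have disjoint nonempty out-neighborhoods, and at most $4\cdot2^n/n$ of them have outdegree above $n/4$. Proposition 2 bounds the number of the others.

In proving the lower bounds we may assume that $n$ is large, and we may pad a network with constant neurons. We write $|x|$ for the Hamming weight. We use Hoeffding's inequality [8] in this form: in a uniformly random word of given weight, the weight of $M$ fixed positions deviates from its mean by more than $h$ with probability at most $2e^{-2h^2/M}$.

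## III. Programs

Both constructions use *data neurons* $x\in\{0,1\}^N$ whose inputs $P_i(x,y)$ also involve binary *switches* $y$. The switches are operated by a *program*, a flowchart with three kinds of instructions. Here $\lambda$ is any affine function of $(x,y)$.

- TEST $\lambda$: branch according to whether $\lambda>0$.
- SET $(j,v,\lambda)$: give $y_j$ the value $v$, and wait until $\lambda>0$.
- HALT.

The *size* of a program is its number of instructions and switches. A run is *orderly* if no $P_i$ vanishes along it, all data neurons are stable at the start, and every SET changes its switch with one of two outcomes:

1. $\lambda>0$ and all data neurons are stable.
2. $\lambda\le0$ and exactly one data neuron is unstable. After it flips, $\lambda>0$ and all are stable.

An assignment that might be redundant is understood to be preceded by a TEST.

**Proposition 3:** Consider a program of size $s$.

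1) There is a network of $N+O(s)$ neurons, with the given data inputs and all other inputs affine, in which every orderly run is traced by a forced path.

2) Suppose the data inputs derive from a quadratic energy $F(x,y)$. Attach a number $\Delta$ to each SET, and suppose these numbers have negative sum around every directed cycle of the flowchart. Then a Hopfield network of $N+O(s)$ neurons traces, by forced paths, all orderly runs in which no switch change raises $F$ by more than its $\Delta$.

*Proof:* We begin with 2). Turn the flowchart into a directed graph whose nodes have *guards*. A TEST becomes a node with two successors, guarded by the two outcomes. A SET becomes a chain $a^-\to a\to a^+$, in which $a$ is called *active* and $a^+$ is guarded by "$y_j=v$ and $\lambda>0$." All other guards are always true. Insert extra nodes to exclude cycles of length at most two. Each guard can be written as $\mu_a>0$, with $\mu_a$ affine and never zero.

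Introduce a neuron $c_a$ for each node and a twin $y'_j$ for each switch. Let $o_j=\sum(2v-1)c_a$, summed over the active nodes that set $y_j$. With brackets denoting indicators, define
$$\Pi=2(|c|-1)(|c|-2)+2\!\!\sum_{\{a,a'\}\text{ nonadjacent}}\!\!c_ac_{a'}+\sum_j(y'_j-y_j)(y'_j-y_j-o_j)+\sum_{\rm SET}c_{a^-}[y'_j=v].$$

Along the intended path, one node or two adjacent nodes are on, and at most one switch differs from its twin. There $\Pi=0$, and a single flip cannot make $\Pi$ negative. Indeed, all terms are nonnegative if the flip leaves one node or two adjacent nodes on. Otherwise the first two terms contribute at least 2 and the third at least $-1$. We give $\Pi$ a huge coefficient $K$, so that only flips preserving $\Pi=0$ matter.

For an active node and a small $\theta>0$, put
$$\rho_a=(\Delta+\theta)[y_j\ne v]+\theta[y'_j\ne v],\qquad\Gamma_a=\Delta+2\theta.$$
Put $\rho_a=\Gamma_a=0$ at other nodes. If $\theta$ is small, $\Gamma+\theta$ has negative sum around every cycle. Longest walks then give numbers $\pi_a$ with $\pi_a-\pi_{a'}\ge\Gamma_{a'}+\theta$ on every arc $a\to a'$. The energy is
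$$E=K\Pi+F+\sum_ac_a(\pi_a+\rho_a-\eta\mu_a)-\sum_{a\to a'}(\pi_{a'}+\Gamma_{a'})c_ac_{a'},$$
where $\eta>0$ is so small that it only breaks ties.

Suppose $a$ alone is on. Turning on a successor $a'$ changes $E$ by $-\eta\mu_{a'}$, since $\rho_{a'}=\Gamma_{a'}$ at that moment. So this flip is downhill exactly when the guard holds. Turning on a predecessor costs at least $\theta-O(\eta)$, since an active predecessor has finished its assignment and has $\rho=0$. When $a$ and its successor $a'$ are both on, turning off $a$ gains at least $\theta-O(\eta)$, whereas turning off $a'$ reverses the last step.

Switches and twins are frozen by $\Pi$ unless a corresponding active node $a$ is on, and they stay frozen until $a^-$ is off. Then $y'_j$ flips, followed by $y_j$, each gaining at least $\theta-O(\eta)$. The data flip, if there is one, comes next. Only then does the guard of $a^+$ hold.

It remains to see that $y_j$ cannot flip back after a data flip $x\to\tilde x$. We have $F(\tilde x,y_{\rm old})>F(x,y_{\rm old})$ and $F(\tilde x,y_{\rm new})<F(x,y_{\rm new})$, so the return costs even more than before. Thus exactly one flip is downhill at each stage. Ties away from these paths are removed by a small perturbation.

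For 1), toggle a dummy switch on and off where necessary, so that every cycle contains a SET. Take $F=0$ and all $\Delta=-1$, and give the node neurons and twins the inputs derived from $E$. Let each switch copy its twin, and give the data neurons their prescribed inputs. The same verification applies. ∎

The next statement supplies the numbers $\Delta$ from occasional large drops in energy.

**Proposition 4:** Let the data inputs derive from a quadratic $F$, and consider an orderly run of a program of size $s$ in which no switch change raises $F$ by more than 1. Suppose that certain SETs, called *paying*, always lower $F$ by at least $4\tau$ when they change their switch, and that any $\tau$ consecutive instructions of the run include a paying one. Then the run is traced by a forced path in a Hopfield network of $N+O(s+\log\tau)$ neurons.

*Proof:* Add a binary counter $\beta$ of $l$ switches, where $\tau<2^l\le2\tau$. Start it full, and add $2\beta$ to $F$. After every original instruction call a common routine that decrements $\beta$. After a paying instruction, first call a common routine that refills it. The return address is kept in one new switch for each arc of the original flowchart. The counter never underflows.

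The decrement finds the lowest 1, clears it, and sets all lower bits. This takes $O(l)$ instructions, and every route through it changes $2\beta$ by exactly $-2$. The refill costs less than $4\tau$. Take $\Delta$ to be the exact change for the new SETs, $-4\tau$ for paying SETs, and 1 for the others. Every cycle passes through the decrement, with at most one original instruction between consecutive passes. Its sum is therefore negative, and Proposition 3 applies. ∎

## IV. Attracting Cycles

The lower bound of Theorem 1 allows only $O(1)$ neurons of overhead. Since a neuron cannot see its own value, we let it infer that value from the Hamming weight of the others. This inference fails while some other neuron is being flipped. We repair it with a single affine function $D$ that changes sign at every intended flip. Most of the work goes into showing that this restriction still lets a program of constant size operate a stack as large as the network.

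### A. The Network

Put $b=127$ and $\varepsilon=2^{-25}$, and divide $N=bm$ data neurons into *cells* $1,\dots,m$. The positions $r$ of a cell carry coefficients $w_r$, the same in every cell.

- Three *spare* positions have coefficients $4,4,-8$.
- The others form 62 *pairs* with coefficients $(40+\rho,-40)$.
- For the 58 *tuning* pairs, the offset $\rho$ takes the values $\pm2^j$, $-25\le j\le3$.
- For the two *core* pairs and the two *flag* pairs, $\rho=0$.

The *spin* $z_{t,r}$ is $x_{t,r}$ if $w_r>0$, and $1-x_{t,r}$ otherwise. For a cell with spins $u\in\{0,1\}^b$, put $w(u)=\sum_rw_ru_r$. Its *charge* is $\sum_r\operatorname{sgn}(w_r)u_r$, which is its Hamming weight in $x$ minus 63. Its *flag* $\psi(u)$ is the first spin of the first flag pair minus the first spin of the second flag pair.

The contents $\mathbf 0$ (*blank*) and $\mathbf 1$ (*full*) are called *passive*. Both have $w=\psi=0$, and their charges are 0 and 1. Define
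$$D=\sum_t\varepsilon^tw(z_t).$$
Changing any $x_i$ from 0 to 1 increases both $D$ and the charge.

Neuron $i=(t,r)$ has input $K\Lambda_i+\phi_i$, with $K$ huge. The second term is
$$\phi_{t,r}=D-\varepsilon^tw(z_t)+50b\,\varepsilon^t\operatorname{sgn}(w_r)\,I_{t,r},$$
$$I_{t,r}=4\sum_{r'\ne r}(z_{t,r'}+y_{t\bmod3,\,r}-1)+2\psi(z_{t-1})+\psi(z_{t+1}).$$
Missing cells have flag 0, and the $3b$ switches $y_{j,r}$ are called *targets*. The function $\phi_i$ is affine and does not involve $x_i$. Since $|w_r|\le48$ and $|I_{t,r}|\le4b$,
$$|\phi_{t,r}-D|\le(48b+200b^2)\varepsilon^t<\varepsilon^{t-1}/4.\tag{1}$$

The term $\Lambda_i$ is a *lock* with an integer position $p$. Put $\xi_i=|x|-x_i$. We require $\Lambda_i$ to have the sign of $p-2\xi_i$, zero included, whenever $|p-2\xi_i|\le2$.

- If $p=2|x|-1$, the lock is *closed* and every data neuron is stable.
- If $p=2h$, it is *open* between the weights $h$ and $h+1$. The neurons with $x_i=0$ at weight $h$, and those with $x_i=1$ at weight $h+1$, are *exposed*: they obey $\phi_i$. The others are stable.

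The weight will always be $k$ or $k-1$, with $k$ in an interval $\mathcal K$ of $J$ integers. If $J=1$, take $\Lambda_i=2k-3+o_1+o_2-2\xi_i$ with two switches $o_1,o_2$. The network then has degree 2.

If $J>1$, take $\Lambda_i=\sum_{j=0}^5o_jg_j(\xi_i)$ with six switches, where $g_j$ interpolates $\sin(\pi(j-2\xi)/3)$ at the $J+2$ possible values of $\xi$. Position $p$ is represented by $o_{p\bmod6}$ alone. To move between a closed position and an adjacent open one, turn the new switch on before turning the old one off. While both are on, all data neurons are stable. This network has degree at most $J+3$.

### B. Single Flips

For cell contents $(u,v)$, put $\delta=w(u)+\varepsilon w(v)$. A spin is *lone* if it differs from all the others in its cell. The flag $+1$ *supports* a lone 1, and the flag $-1$ supports a lone 0. A flip of one spin of $(u,v)$ is *steerable* if it changes the sign of $\delta$ and, both before and after it,

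a) $|\delta|\ge\varepsilon$;

b) any lone spin of $u$ is supported by $\psi(v)$;

c) if $|\delta|<1/2$, any lone spin of $v$ is supported by $\psi(u)$.

The reverse of a steerable flip is steerable.

**Proposition 5:** Suppose all cells before cell $t$ are passive. A steerable flip of $(z_t,z_{t+1})$ can be carried out by an orderly sequence of $O(1)$ instructions, beginning and ending with the lock closed. The sequence depends only on the flip, on $z_{t-1}$, and on $t$ and $|x|$ modulo 3.

*Proof:* Set the targets to the desired final contents of cells $t-1,t,t+1$. Open the lock, wait until $D$ changes sign, and close the lock at the new weight.

We have $|D-\varepsilon^t\delta|<\varepsilon^{t+1}/2$. Hence $D$ has the sign of $\delta$, and $|D|\ge\varepsilon^t|\delta|/2$. In particular, $D$ is negative at the endpoint of lower weight and positive at the other. So at both endpoints, $D$ favors the present value of every exposed neuron. Consider an exposed neuron in cell $s$.

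If $s\ge t+2$, or if $s=t+1$ and $|\delta|\ge1/2$, then $D$ decides by (1), and the neuron is stable.

If $s\le t-2$, the cell and its neighbors are passive. Then $w(z_s)=0$, and $I_{s,r}$ either vanishes or favors the present spin. If $s=t-1$, the spin equals its target and the first term of $I_{s,r}$ dominates in its favor. Again the neuron is stable.

In the remaining cases $s$ is $t$ or $t+1$. Suppose the spin equals its target. The first term of $I_{s,r}$ favors it by at least 4 unless the spin is lone, in which case that term vanishes and b) or c) applies. Either way $I_{s,r}$ favors the spin by at least 1. Since $|w(z_s)|<50b$, the term $\phi_{s,r}-D$ favors it too, and the neuron is stable.

Thus all neurons are stable at the final endpoint, and all but the one being flipped are stable at the initial endpoint. The edge between the two is directed toward the final endpoint, so that neuron is unstable initially. ∎

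*Remark:* For $t=1$, the same proof works with $\delta-\gamma$ in place of $\delta$, where $\gamma$ is a constant, provided a switch subtracts $\varepsilon\gamma$ from every $\phi_i$. We include such switches for the finitely many $\gamma$ used below.

### C. A Moving Head

A *head* is a cell content in which the two spins of each pair agree, the first core pair is on, and the second is off. For $\kappa\in\{-1,0,1\}$, fix a head $h_\kappa$ with charge $\kappa$, flag 0, and $w(h_\kappa)=1$. Call the following contents of two adjacent cells *standard*:
$$(h_\kappa,v)\ \text{ with }v\text{ arbitrary},\qquad(\mathbf 0,h_\kappa),\qquad(\mathbf 1,h_\kappa).$$

**Proposition 6:** Any two standard contents with the same total charge are joined by steerable flips.

*Proof:* If $u$ is a head, then $|\delta|<25$. To *toggle* a pair of $u$, first flip the spin that moves $\delta$ toward the opposite sign, and then its partner. Midway, $\delta$ has the opposite sign and $|\delta|>7$. Hence both flips change the sign of $\delta$, provided the toggle as a whole preserves it. As long as the core pairs are untouched, $u$ has no lone spin.

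The tuning pairs can contribute any multiple of $\varepsilon$ in $(-16,16)$, and the rest of $\delta$ is less than 9 in absolute value. To pass between two settings with the same sign of $\delta$, perform first the toggles that increase $|\delta|$. Between toggles, $|\delta|$ is then never below the smaller of its initial and final values.

Say that $(u,v)$ is *at rest* if $u$ is a head and $|\delta|\ge1/2$. By the above, two contents at rest with the same $v$, the same spare spins and the same sign of $\delta$ are joined by steerable flips. In particular, the flag of $u$ can be chosen freely at rest.

Now take a spare spin of $u$, or any spin of $v$, whose flip moves $\delta$ toward the opposite sign. Choose a flag that supports any lone spin of $v$ before and after this flip. This is possible because at most one of the two contents has a lone spin. Tune $|\delta|$ into $[\varepsilon,2\varepsilon)$ and flip the spin. This moves $\delta$ by at least $4\varepsilon$, so the flip is steerable. Then tune back to rest.

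Among these $b+3$ spins we can thus make any flip that lowers the charge when $\delta>0$, and any flip that raises it when $\delta<0$. Alternating the two kinds joins all contents $(h_\kappa,v)$ of the same total charge.

Finally consider $(\mathbf 0,h_\kappa)$, where $\delta=\varepsilon$. Toggle a flag pair of the second cell to make its flag $+1$; here $\delta$ passes through $-39\varepsilon$ and returns to $\varepsilon$. Toggle the first core pair of the first cell. The lone spin that appears midway is supported. The first cell is now a head, and we tune to rest with $\delta>0$. For $(\mathbf 1,h_\kappa)$, use the flag $-1$ and the second core pair. ∎

Every standard content has $\delta>0$. So during these moves the weight alternates between its initial value $k$ and $k-1$.

### D. A Stack

Between moves the data have the form
$$\mathbf 1^q\,\mathbf 0^a\,h_\kappa\,z_{t+1}\cdots z_m,\qquad t=q+a+1<m.$$
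The cells after the head form a stack, and the full cells compensate for its charge.

Let $\alpha_s,\beta_s$ be the first spins of the two core pairs of cell $s$. They equal $(1,1)$ in a full cell, $(0,0)$ in a blank, and $(1,0)$ in a head. Put $\beta_s=1$ for $s\le0$. If the $\lambda_s$ are integers of absolute value at most 4, then $\sum_s\varepsilon^s\lambda_s$ has the sign of the first nonzero one. This gives the following TESTs. In the last two rows, $\lambda_s=0$ unless $s\equiv t\pmod3$ and $s<m$.

| $\lambda_s$ | What the TEST decides |
|---|---|
| $\pm(\alpha_s-\beta_s)$, sign depending on $s$ | any property of $t$ |
| $\pm(1-\beta_s)$, sign depending on $s$ | any property of $q$ |
| $1-\beta_{s-j}-2(\alpha_s-\beta_s)$ | whether $a>j$ |
| $2(\alpha_{s+1}-\beta_{s+1})-(\alpha_s-\beta_s)$ | head versus passive in cell $t+1$ |
| $2z_{s+1,r}-\alpha_s-\beta_s$ | the spin $z_{t+1,r}$, provided $q\not\equiv t\pmod3$ |

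A program of constant size can remember $\kappa$ and $|x|\bmod3$. By Propositions 5 and 6 it can therefore perform the following operations whenever $q,a\ge4$.

*Exchange.* This moves one unit of charge between the head and the full cells. The head steps left and leaves a marker, by $(\mathbf 0,h_\kappa)\to(h_\kappa,h_0)$. It continues by $(\mathbf 0,h_\kappa)\to(h_\kappa,\mathbf 0)$ until no blank precedes it. There it performs
$$(h_\kappa,\mathbf 0)\to(\mathbf 1,h_{\kappa-1})\quad\text{or}\quad(\mathbf 1,h_\kappa)\to(h_{\kappa+1},\mathbf 0).$$
The new head $h$ returns over the blanks until it detects the marker, and finishes with $(h,h_0)\to(\mathbf 0,h)$.

The other operations begin and end with the head $h_0$.

*Read.* Read cell $t+1$ by the last TEST in the table. If $q\equiv t\pmod3$, make an exchange first and undo it afterward.

*Write.* Change cell $t+1$ one spin at a time. The head absorbs each change of charge, and an exchange restores it to $h_0$.

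*Push and pop.* These are $(\mathbf 0,h_0)\to(h_0,\mathbf 0)$ and its reverse.

*Shift.* This changes both $k$ and $q$ by one. The head leaves a marker and travels to cell 1, passing full cells by $(\mathbf 1,h_0)\to(h_0,\mathbf 1)$. There it is changed to $h_{\pm1}$ by flips that alternately raise and lower the weight and leave the core pairs alone. The Remark applies to each such flip, with $\gamma$ the midpoint of the two values of $\delta$, because then $|\delta-\gamma|\ge2$. The head returns to the marker and makes an exchange. On the way back it can read where the full cells end, since $q=t-1$ up to that point.

### E. Proof of the Lower Bound in Theorem 1

Fix a large absolute constant $t_0$, and consider the following procedure.

> VISIT: If $t=t_0$ or $\min(q,a)<b$, return. Otherwise push. For each $v\in\{0,1\}^b$ in a fixed order, write $v$ and call VISIT. Then write $\mathbf 0$, pop, and return.

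Charges of cells are at most 64 in absolute value, so $q,a\ge4$ throughout. No return addresses are needed, because reading the top cell reveals the place in the loop. Thus VISIT is a program of absolutely bounded size, and it restores the data.

Start with the head at $t_1$, where $t_0\le t_1<m$. Suppose that the first $t_1$ cells have weight $\omega$, where
$$|\omega-bt_1/2|\le\sqrt{t_1}.\tag{2}$$
Take a uniformly random word of length $bt_1$ and weight $\omega$, and let $\omega_t$ be the weight of its first $t$ cells. For $t\ge t_0$, the mean of $\omega_t$ is within $\sqrt t\le t/8$ of $bt/2$. Hence
$$\Pr(|\omega_t-bt/2|>t/4)\le2e^{-t/(32b)}.$$
If $t_0$ is large, at least half of the words satisfy $|\omega_t-bt/2|\le t/4$ for all $t_0\le t\le t_1$.

When the stack agrees with cells $t+1,\dots,t_1$ of such a word, we have $q=\omega_t-63t$, so that $q,a\ge t/4-1\ge b$. By downward induction, VISIT writes cells $t_0+1,\dots,t_1$ of every such word. The number of distinct data words it produces is therefore at least
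$$2^{-bt_0-1}\binom{bt_1}{\omega}\ge R(t_1),\qquad R(t):=c_1\frac{2^{bt}}{\sqrt t},$$
for an absolute constant $c_1>0$.

Let the program repeat VISIT forever. Proposition 3 gives an infinite forced path on $N+O(1)$ neurons. This path enters an attracting cycle. Every data word produced recurs infinitely often, so the cycle has length at least $R(t_1)$.

Now take $m$ as large as $n$ allows, so that $N=n-O(1)$. Let $\mathcal K$ consist of
$$J=\max\bigl(1,\min(d-3,\lfloor\sqrt m/2\rfloor)\bigr)$$
consecutive integers within $\sqrt m/2$ of $N/2$. The network has degree at most $d$, and $J2^N/\sqrt m=\Omega(G)$.

*Case 1: $\ell\le R(m-1)$.* Take the least $t_1\ge t_0$ with $R(t_1)\ge\ell$, so that $R(t_1)=O(\ell)$. The last $N'=b(m-t_1)$ data neurons never change. Different choices of these neurons, or of $k\in\mathcal K$, give different cycles of the same network.

For each $k$, the number of choices satisfying (2) is $\Omega(2^{N'}\sqrt{t_1/m})$. Indeed, if $t_1\le m/2$, then (2) permits $\Omega(\sqrt{t_1})$ weights for these neurons, all within $O(\sqrt{N'})$ of $N'/2$. If $t_1>m/2$, it permits all weights within $\sqrt m/5$ of $N'/2$. The number of cycles is thus
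$$\Omega\bigl(J2^{N'}\sqrt{t_1/m}\bigr)=\Omega\bigl(G/R(t_1)\bigr)=\Omega(G/\ell).$$

*Case 2: $\ell>R(m-1)$.* Take $t_1=m-1$ and a blank last cell. Then (2) holds for every $k\in\mathcal K$. Put $g=\lceil\ell/R(m-1)\rceil$, and choose $\lfloor J/g\rfloor$ disjoint intervals of $g$ weights in $\mathcal K$. The program shifts up and down through its interval and runs VISIT at every weight. It recognizes the ends of the interval as a property of $q$. Each interval gives its own cycle, of length at least $gR(m-1)\ge\ell$. Their number is at least
$$\left\lfloor\frac{JR(m-1)}{2\ell}\right\rfloor\ge\left\lfloor\frac{cG}{\ell}\right\rfloor.$$
This proves Theorem 1. ∎

## V. Convergence Time

In a symmetric network, the data must also store the energy that the program consumes. We now allow a program of size $O(\log N)$.

Such a program can run a fixed Turing machine that has $O(\log N)$ work cells and calls, by number, any of $O(\log N)$ given instructions. To see this, keep the tape, the state and an indicator of the head position in switches. One step of the machine is then a pass over the tape with $O(1)$ instructions per cell. It therefore suffices to describe an algorithm that uses logarithmic space.

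Let $N$ be large and even. Between operations, $|x|=k=N/2$. The energy is
$$F=KH+V+\eta W.$$
Here $H$ is a lock and $K$ is huge. The term $V$ stores energy and is affine in $x$ for fixed switches. Position $i$ is *free* when the current coefficient of $x_i$ in $V$ is zero. The term $W$ is a weak drive, with $\eta>0$ so small that $|\eta W|\le1/2$.

### A. Reading and Writing

Put $a_i=(1,i,i^2)$, $m(x)=\sum_ix_ia_i$, and $L=N^5$. Define
$$B(\xi,\zeta)=L\xi_0\zeta_0+2\xi_1\zeta_1-\xi_0\zeta_2-\xi_2\zeta_0,$$
so that $B(a_i,a_j)=L-(i-j)^2$.

The switches hold two vectors $u,w$. Each of $u_0,w_0$ is $k-1$ plus the sum of two switches. The other coordinates are multiples of $1/2$, written in binary, with a maximum between $2N^3$ and $4N^3$. The switches also hold $h_0,h_1,h_2$. Each is a small binary integer, able to take any value in $[-5,5]$, plus two further switches worth $+10$ and $-10$. Set
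$$H=B(m(x)-u,\,m(x)-w),\qquad W=-2\sum_ix_ix_{i+1}-\sum_ih_{i\bmod3}\,x_i.$$

If $u=m(x)$, then $H=0$ whatever $w$ is. Changing $x_i$ by $s=\pm1$ would then give
$$H=L-sB(a_i,\,w-m(x)).\tag{3}$$
This is positive if $w_0=|x|$, and in that case all data neurons are stable. The same holds with $u$ and $w$ interchanged. Between operations, $u=w=m(x)$.

*Writing.* To change a free position $j$ of known value by $\sigma=\pm1$, set all three $h$'s to $5\sigma$. Then $W$ favors every change by $\sigma$. Set $w=m(x)+\sigma a_j$, changing $w_0$ last. Now (3) equals $L-s\sigma(L-(i-j)^2)$. It vanishes for $(i,s)=(j,\sigma)$ and is otherwise positive, so $x_j$ alone flips.

After the flip, $w=m(x)$. By symmetry only the reverse flip keeps $H=0$, and it raises $W$. Finally set $u=w$, changing $u_0$ first. Writes will come in opposite pairs, which restore the weight $k$.

*Reading.* Suppose that positions $j-2,\dots,j+1$ are free and that $x_{j-2},x_{j-1}$ are known. Put $\sigma=1-2x_{j-1}$. With indices of $h$ taken modulo 3, set
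$$h_j=h_{j+1}=5\sigma,\qquad h_{j-1}=-1-2x_{j-2},$$
$$w=m(x)+\sigma\bigl(1,\ j-\tfrac12,\ j(j-1)\bigr),$$
again changing $w_0$ last. Now (3) equals $L-s\sigma(L-(i-j)(i-j+1))$, which permits only a change by $\sigma$ at $j-1$ or $j$. The drive favors this change at $j$, and it urges $x_{j-1}$ to agree with $x_j$. Hence exactly one position $j^*$ flips: $j^*=j$ if $x_j=x_{j-1}$, and $j^*=j-1$ otherwise.

A second change by $\sigma$ would make $H$ positive. A change by $-\sigma$ at $i$ would give
$$H=2(i-j^*)^2-(i-j)(i-j+1)=\begin{cases}(i-j)(i-j-1),&j^*=j,\\(i-j+1)(i-j+2),&j^*=j-1.\end{cases}$$
This is nonnegative. Apart from $i=j^*$, it can vanish only at $j+1$ or $j-2$, where $h=5\sigma$ opposes the change. So the new state is stable, and the sign of $m_1(x)-w_1$ reveals $j^*$, hence the original $x_j$.

A single switch now subtracts $10\sigma$ from $h_{j^*}$. Position $j^*$ flips back, and nothing else becomes unstable. Restore $w_0$, and then the other switches.

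All these steps are orderly, with waiting conditions on $|x|$, and they keep $H=0$ and $V$ unchanged. Any free initial segment can thus be scanned, if its first two positions and its last position are read by direct TESTs. Only $O(\log N)$ different segments will be needed.

### B. Storing the Energy

Define $N=N_r>N_{r-1}>\dots>N_0$ by $N_{t-1}=N_t-b_t$ and $b_t=\lfloor N_t/8\rfloor$, stopping as soon as $N_0<200$. Then $r=O(\log N)$.

Let $X_t$ be the block of positions $N_{t-1}+1,\dots,N_t$, and let $R_t$ be the $b_t$ positions just before it. We use the same letters for the binary numbers that these blocks hold. Call level $t$ *rich* if the first $N_t$ positions contain at least $2b_t$ zeros and $2b_t$ ones. At a rich level, any change in $X_t$ or $R_t$ can be paired with an opposite change among the first $N_t-2b_t$ positions, found by scanning. All writes at level $t$ are paired in this way.

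With new switches $e_t,f_t,p_t$ and a number $\tau$ to be chosen, put
$$V=\sum_{t=1}^rM_t\Bigl[f_tX_t+(1-f_t)e_t(2^{b_t}-1)+p_t(R_t-X_t-e_{t-1})\Bigr],\qquad M_t=4\tau\,2^{N_{t-1}}.$$
This is quadratic. The switch $p_t$ transfers the energy of $X_t$ to a copy in $R_t$, so that $X_t$ can be rewritten at no cost. The copy occupies positions that at other times serve the lower levels.

The procedure RUN$(t)$ is entered with $e_t=1$, with $e_s=0$ for $s<t$, with $f_s=0$ for $s\le t$, and with all $p_s=0$. The first $N_t$ positions are then free.

> 1. If $t=0$ or level $t$ is not rich, set $e_t=0$ and return.
> 2. Write ones throughout $X_t$. Set $f_t=1$, then $e_t=0$.
> 3. While $X_t>0$:
>    a) copy $X_t$ into $R_t$, and set $p_t=1$;
>    b) decrease $X_t$ by one;
>    c) set $e_{t-1}=1$, then $p_t=0$;
>    d) call RUN$(t-1)$.
> 4. Set $f_t=0$ and return.

In a), $X_t$ is not free and cannot be scanned. Instead, clear $R_t$ and set its bits from the most significant down, withdrawing a bit whenever the TEST $R_t>X_t$ succeeds. This also locates the lowest 1 of $X_t$, so the bits to be changed in b) are known. In b), both $X_t$ and the first $N_t-2b_t$ positions are free. The recursion need only remember $t$, so the algorithm uses logarithmic space and $O(\log N)$ different TESTs and SETs.

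The formula for $V$ shows that it changes at only two places. Step 1 may lower it. Setting $e_{t-1}=1$ lowers it by
$$M_t-(2^{b_{t-1}}-1)M_{t-1}=M_{t-1}$$
if $t\ge2$, and by $M_1$ if $t=1$. Declare these last SETs to be paying. Every stretch of the run without a paying SET has length bounded by a polynomial in $N$ that does not depend on $\tau$. Choose a polynomial $\tau$ above this bound. By Proposition 4, RUN$(r)$ is traced by a forced path in a Hopfield network of $N+O(\log N)$ neurons.

### C. Proof of the Lower Bound in Theorem 2

Call a word of weight $N/2$ *good* if every level is rich and no $X_t$ consists entirely of ones. A uniformly random word of this weight fails to be good with probability at most
$$\sum_{t=1}^r\bigl(2e^{-N_t/8}+2^{-b_t}\bigr)<\tfrac12.$$

Whether level $t$ is rich depends only on $X_{t+1},\dots,X_r$. At a rich level, RUN$(t-1)$ is called for every value of $X_t$ except the largest. Hence the blocks $X_1,\dots,X_r$ of every good word occur at some call of RUN$(0)$. The forced path therefore has length at least
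$$2^{-N_0-1}\binom N{N/2}=\Omega(2^N/\sqrt N).$$
Since we can take $N=n-O(\log n)$, Theorem 2 follows. ∎

The exact power of $n$ in Theorem 2 remains open. The construction of Section IV has constant overhead, whereas the present one spends switches at each of its $\Theta(\log n)$ levels. We do not know whether symmetry makes such a loss necessary.

## Appendix: Proof of Proposition 1

The result belongs to [14], and no originality is claimed for the argument.

Use $\pm1$ coordinates and let $f=\operatorname{sgn}P$. We may assume $e\le\sqrt n$. Let $U_k$ be the space of functions $\sqrt{|P|}\,g$ with $\deg g\le k$. Let $\Pi_k$ be the orthogonal projection onto $U_k\ominus U_{k-1}$, which has dimension $\binom nk$. Put
$$M=\sum_k(k-n/2)\Pi_k,\qquad m_j=2^{-n}\sum_{\operatorname{dist}(x,y)=j}M_{xy}^2.$$
Then $\sum_jm_j=n/4$.

Let $Z$ be multiplication by one coordinate. It is symmetric and maps $U_k$ into $U_{k+1}$, so $\Pi_rZ\Pi_s=0$ for $|r-s|>1$. The unitary operators $Z(\theta)=e^{\mathrm i\theta M}Ze^{-\mathrm i\theta M}$ therefore satisfy
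$$Z(\pi/2)-Z(-\pi/2)=2\mathrm i(MZ-ZM),$$
whence $\|MZ-ZM\|\le1$. It follows that $|M_{xy}|\le1/2$ for $x\ne y$. Summing squared entries over all coordinates gives $\sum_jjm_j\le n/4$. Thus $\sum_{j\ge2}m_j\le m_0$, and
$$m_1\ge n/4-2m_0.\tag{4}$$

Let $H$ be multiplication by $h=f\prod_ix_i$. Parity is orthogonal to all polynomials of degree below $n$, so $\Pi_rH\Pi_s=0$ when $r+s<n-e$. The numbers $2^{-n}\|\Pi_rH\Pi_s\|_{\rm HS}^2$ are the joint law of two binomial$(n,1/2)$ variables $R,S$ with $R+S\ge n-e$. Computing $2^{-n}\|MH+HM\|_{\rm HS}^2$ in two ways gives
$$Q:=\mathbb E(R+S-n)^2=4\cdot2^{-n}\sum_{h(x)=h(y)}M_{xy}^2.$$

Put $X=R-n/2+e$ and $Y=n/2-S$. Then $X\ge Y$, and $X$ has the law of $Y+e$. Hence
$$Q+e^2=\mathbb E(X-Y)^2\le2\,\mathbb E(X|X|-Y|Y|)\le2(2e\,\mathbb E|Y|+e^2).$$
Since $\mathbb E|Y|\le\sqrt n/2$, we obtain $Q\le3e\sqrt n$.

The edges on which $f$ changes are exactly those on which $h$ does not. Therefore
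$$m_1\le\frac{n-\operatorname{as}(f)}4+\frac Q4-m_0.$$
With (4) and $4m_0\le Q$, this gives $\operatorname{as}(f)\le2Q\le8e\sqrt n$. ∎
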